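\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}

\title{Lattice Ordered Response Models with Unknown Heteroskedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multivariate ordered response models with a lattice structure in which the scale of each unobservable is an unknown function of all covariates and each index need only be linear along one line segment. Komarova and Matcham (2025) identify the joint distribution of unobservables using independence from covariates, linear indices and exclusive covariates. We identify it in the larger model under two conditions on choice probabilities. The first is that repeated matching of probabilities across thresholds generates an infinite set from almost every starting value. The second is that the vectors of marginal choice probabilities cover the support of the copula. With linear indices and mild regularity, both conditions are also necessary. In particular, three categories per dimension, unbounded errors and sufficient covariate variation allow heteroskedasticity of unknown form. Two categories do not. With elliptical errors of unknown shape, the correlations may also be unknown functions of the covariates.

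\medskip
\noindent\textbf{Keywords}: Ordered response, lattice structure, heteroskedasticity, semiparametric identification, copula

\noindent\textbf{JEL Classification}: C14, C31, C35
\end{abstract}

\section{Introduction}

Ordered outcomes such as self-assessed health, life satisfaction and schooling are usually modeled as a latent continuous variable cut at thresholds (McKelvey and Zavoina, 1975). When an agent gives several such responses, the simplest extension cuts each latent variable at its own thresholds. Komarova and Matcham (2025), henceforth KM, call this a lattice model. Counterfactuals about joint outcomes in this model require the joint cumulative distribution function (c.d.f.) of the unobservables.

The main result of KM, their Theorem 4, identifies this c.d.f.\ in a model with $D$ dimensions. It requires linear indices, unobservables that are independent of the covariates, and exclusive covariates with wide support in $D-1$ dimensions. Komarova and Matcham (2026) allow interdependent thresholds but retain independence and linearity. KM name multiplicative heteroskedasticity as a direction for further work. It matters in practice: Bond and Lang (2019) repeatedly reject equal variances in happiness data.

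The univariate literature treats heteroskedasticity in several ways. Manski (1985) and Lee (1992) identify index parameters and thresholds under a median restriction. Chen and Khan (2003) allow an unknown scale function and show that three categories permit $\sqrt n$-estimation of the index parameters. Lewbel (2000) allows general heteroskedasticity provided that a special regressor does not affect the error distribution. With a binary response and no such regressor, an unknown scale can absorb the shape of the error distribution (Khan, 2013). To our knowledge, it has not been determined when that shape is identified in an ordered model whose scale depends on every covariate, even with $D=1$.

We answer this question and use the answer to strengthen KM's theorem in three respects. First, each unobservable is multiplied by an unknown continuous function of all covariates. Second, each index may be unknown and nonlinear away from one line segment. Third, our conditions are necessary as well as sufficient when indices are linear, errors have a density and the design is not pathological. Theorem \ref{th:joint} is the main result. KM's theorem is the case in which homoskedasticity is imposed in every dimension and exclusive covariates supply the variation.

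The central idea is that two cumulative probabilities at the same covariate value share a scale, so the ratio of the corresponding error quantiles is known. Chaining these comparisons divides the unit interval into classes. We show that a marginal distribution is identified when almost every class is infinite, even if no class is dense. With three or more categories and unbounded errors, this holds as soon as the choice probabilities cover $(0,1)$ along a line. With bounded errors it can fail, and with four categories it can depend on whether the ratio of the threshold gaps is rational.

Several ingredients have precedents. Iterating maps between response curves goes back to Levine (1970, 1972), and Ridder (1990) finds a periodic ambiguity like ours in grouped durations. Removing such an ambiguity through monotonicity in a tail is a classical device for functional equations (Kuczma, 1968). Restricting an index on part of its domain follows the approach of Matzkin (1992). Tankov (2011) bounds a bivariate copula that is known on a compact set. We need to know when it is unique, and use the extreme point method of Lindenstrauss (1966).

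Section \ref{sec:model} sets out the model. Section \ref{sec:semi} gives the identification results and examples. Section \ref{sec:ell} lets correlations vary with covariates, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Model formulation}\label{sec:model}

An agent gives $D\ge2$ responses. Response $Y^{c_d}$ takes the values $y^{(d)}_1<\dots<y^{(d)}_{M_d}$, where $M_d\ge2$, and is driven by a latent variable $Y^{*c_d}$.

\begin{definition}[Lattice model]
There are thresholds $-\infty=\alpha^{(d)}_0<\alpha^{(d)}_1<\dots<\alpha^{(d)}_{M_d}=+\infty$ such that, for every $d$ and $j$,
\[
Y^{c_d}=y^{(d)}_j\iff \alpha^{(d)}_{j-1}<Y^{*c_d}\le\alpha^{(d)}_j .
\]
\end{definition}

The researcher observes the responses and a row vector $x$ of covariates with support $\X\subseteq\R^k$. Unless stated otherwise, a threshold subscript in dimension $d$ ranges over $1,\dots,M_d-1$.

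\section{Semiparametric specification}\label{sec:semi}

The latent processes are
\[
Y^{*c_d}=g_d(x)+\varepsilon_d,\qquad \varepsilon_d=\sigma_d(x)u_d,\qquad d=1,\dots,D.
\]
Let $F$ be the joint c.d.f.\ of $u=(u_1,\dots,u_D)'$. Let $F_d$ and $Q_d$ be the c.d.f.\ and quantile function of $u_d$, and let $E_d$ be the interior of its support. The researcher chooses the set $H\subseteq\{1,\dots,D\}$ of dimensions in which heteroskedasticity is allowed. Our main interest is $H=\{1,\dots,D\}$, while KM study $H=\emptyset$.

\begin{assumption}\label{as:model}
\begin{itemize}
\item[(i)] $u$ is independent of $x$. Each $u_d$ has a convex support and a continuous c.d.f.\ with $F_d(0)=1/2$.
\item[(ii)] For $d\notin H$, $g_d$ is affine and $\sigma_d\equiv1$.
\item[(iii)] For $d\in H$, $g_d$ and $\sigma_d>0$ are continuous on $\X$, and $g_d(x)=\beta_{d,0}+x\beta_d$ on a known set $\A_d\subseteq\X$. The variable $u_d$ has a density that is positive almost everywhere on $E_d$.
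\end{itemize}
\end{assumption}

A linear index corresponds to $\A_d=\X$. At the other extreme, $\A_d$ may be the segment traced by one covariate while the others are held at a single value. The zero median is a normalization for $d\notin H$ and the usual median restriction for $d\in H$.

A \emph{structure} is a collection of indices, scales, thresholds and a c.d.f.\ $F$ satisfying Assumption \ref{as:model}. A feature is \emph{identified} if all structures that generate the observed distribution agree on it, up to the origin and units of each $Y^{*c_d}$ and the units of each $u_d$. All further conditions in this section are imposed only on the true structure.

Define
\begin{equation}\label{eq:marg}
t_{dj}(x)=\frac{\alpha^{(d)}_j-g_d(x)}{\sigma_d(x)},\qquad
p_{dj}(x)=P\big(Y^{c_d}\le y^{(d)}_j\mid x\big)=F_d\big(t_{dj}(x)\big).
\end{equation}
Marginal and joint choice probabilities are continuous in $x$, so they are known at every point of $\X$.

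\subsection{Identification}

We treat indices and thresholds first, then marginal distributions, and then the joint distribution.

\begin{assumption}[For a given $d\in H$]\label{as:cross}
\begin{itemize}
\item[(i)] $\A_d$ contains a line segment $S_d$, possibly unbounded, on which each $p_{dj}$ takes values both above and below $1/2$. Moreover, $\A_d$ lies in the affine hull of $S_d\cup\{x\in\A_d: p_{dj}(x)=1/2\text{ for some }j\}$.
\item[(ii)] $\sigma_d$ is bounded away from zero on every subset of $\A_d$ on which $g_d$ is bounded.
\end{itemize}
\end{assumption}

If $\A_d=S_d$, the first sentence of (i) implies the rest of the assumption. Shrinking $\A_d$ enlarges the model, so to establish identification one may always take $\A_d=S_d$. The first step is the sign argument of Manski (1985) and Lee (1992), which we include for completeness.

\begin{theorem}\label{th:index}
Suppose Assumptions \ref{as:model} and \ref{as:cross} hold for some $d\in H$. Then the thresholds $\alpha^{(d)}_j$ and the restriction of $g_d$ to $\A_d$ are identified.
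\end{theorem}

Under homoskedasticity one could now read $F_d$ from (\ref{eq:marg}). Here the argument of $F_d$ is still unknown. What we do learn, for $x\in\A_d$ and probabilities outside $\{0,1/2,1\}$, is the ratio
\[
\frac{Q_d(p_{dj'}(x))}{Q_d(p_{dj}(x))}=\frac{\alpha^{(d)}_{j'}-g_d(x)}{\alpha^{(d)}_{j}-g_d(x)} .
\]

\begin{definition}[Matching]
Two numbers $p,p'\in(0,1)\setminus\{1/2\}$ are \emph{linked} in dimension $d$ if $p=p_{dj}(x)$ and $p'=p_{dj'}(x)$ for some $x\in\A_d$ and $j\ne j'$. The \emph{class} of $p$ consists of $p$ and all numbers joined to it by a finite chain of links. The \emph{matching condition} holds in dimension $d$ if almost every $p\in(0,1)$ has an infinite class.
\end{definition}

The matching condition involves only observables. To show that it is necessary we must exclude pathological designs. Let $\Gamma_d$ be the set of pairs $(Q_d(p),Q_d(p'))$ with $p$ and $p'$ linked. Equivalently, it consists of the pairs $(t_{dj}(x),t_{dj'}(x))$, with $x\in\A_d$ and $j\neq j'$, that lie in $(E_d\setminus\{0\})^2$. We call $\Gamma_d$ \emph{tame} if it is a finite union of points, horizontal or vertical open segments, connected open sets, and graphs of $C^1$ diffeomorphisms between open intervals. For a linear index, this holds for every $F_d$ when $\X$ and the true $\sigma_d$ are described by finitely many polynomials, exponentials and logarithms.\footnote{In that case $\Gamma_d$ is definable in the real exponential field, which is o-minimal (Wilkie, 1996). Tameness is then the $C^1$ cell decomposition of a planar definable set (van den Dries, 1998). Competing structures need not be tame.}

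\begin{theorem}\label{th:marg}
Suppose Assumptions \ref{as:model} and \ref{as:cross} hold for some $d\in H$.
\begin{itemize}
\item[(i)] $Q_d$ is identified on any interval $I\subseteq(0,1)$ in which almost every point has an infinite class. In particular, $F_d$ is identified under the matching condition.
\item[(ii)] If $\A_d=\X$, $\Gamma_d$ is tame and the matching condition fails, then $F_d$ is not identified.
\end{itemize}
\end{theorem}

To see the idea, take the ratio of a competing quantile function to the true one. This ratio is constant on each class. Both quantile functions increase, which limits how much the ratio can oscillate. As a result, its values on infinite classes form a set of measure zero. A continuous function on an interval whose range has measure zero is constant. Conversely, if finite classes have positive measure, we can change the ratio on some of them and absorb the change in $\sigma_d$.

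The next theorem settles the matching condition in leading cases.

\begin{theorem}\label{th:prim}
Suppose Assumptions \ref{as:model} and \ref{as:cross} hold for some $d\in H$.
\begin{itemize}
\item[(i)] The matching condition fails if $M_d=2$.
\item[(ii)] It holds if $M_d\ge3$, $E_d$ is unbounded on at least one side, and every $p\in(0,1)$ equals $p_{dj}(x)$ for some $j$ and some $x\in S_d$.
\item[(iii)] It holds if, for almost every $p$, there are $x\in\A_d$ and $j\ne j'$ such that $p_{dj}(x)=p$, $p_{dj'}(x)\in(0,1)$, and $(g_d(x),\sigma_d(x))$ is interior to the image of $\A_d$ under $(g_d,\sigma_d)$.
\item[(iv)] Suppose the true scale is $\sigma_d\equiv1$, $g_d(\A_d)=\R$, and $E_d$ has finite length $L$. If $M_d=3$, the condition fails. If $M_d=4$, it holds if and only if
\[
\frac{\alpha^{(d)}_2-\alpha^{(d)}_1}{\alpha^{(d)}_3-\alpha^{(d)}_2}\ \text{ is irrational}\qquad\text{and}\qquad \alpha^{(d)}_3-\alpha^{(d)}_1\le L .
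\]
\end{itemize}
\end{theorem}

The coverage requirement in (ii) is that of KM's Theorem 3, imposed along a line. It holds, together with the crossing requirement of Assumption \ref{as:cross}, on any full line in $\A_d$ along which the index varies and $\sigma_d(x)=o(\|x\|)$. A single covariate that enters both the index and the scale is therefore enough. Part (iii) needs no unbounded supports. Part (iv) is an instance of the periodicity theorem of Fine and Wilf (1965).

Some restriction on the index is indispensable. If $M_d=3$, $E_d=\R$ and $g_d$ is unrestricted everywhere, then (\ref{eq:marg}) can be solved for $g_d$ and $\sigma_d$ using any admissible $F_d$ with full support.

We now turn to the joint distribution. Let $C$ be the copula of $u$ and $\mu$ the corresponding measure on $[0,1]^D$. With $p_{dM_d}\equiv1$, we have for all $j_d\le M_d$
\begin{equation}\label{eq:cop}
P\big(Y^{c_1}\le y^{(1)}_{j_1},\dots,Y^{c_D}\le y^{(D)}_{j_D}\mid x\big)=C\big(p_{1j_1}(x),\dots,p_{Dj_D}(x)\big).
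\end{equation}
Let $K$ be the closure of the set of vectors $(p_{1j_1}(x),\dots,p_{Dj_D}(x))$ with $x\in\X$ and $j_d\le M_d-1$ for all $d$. Write $C_m(q)=C(q_1,\dots,q_m,1,\dots,1)$ and $C_0\equiv1$.

\begin{theorem}\label{th:joint}
Suppose Assumption \ref{as:model} holds, Assumption \ref{as:cross} holds for every $d\in H$, and the index, thresholds and $F_d$ are identified for every $d\notin H$. Consider the following conditions.
\begin{itemize}
\item[(a)] The matching condition holds for every $d\in H$.
\item[(b)] $\mu(K)=1$.
\item[(b$'$)] There is a nonempty $K'\subseteq K$ with the following property. For every $m$ and $q\in K'$ such that $m=1$ or $0<C_{m-1}(q)<1$, the set $\{C_m(q'): q'\in K',\ q'_d=q_d\text{ for }d<m\}$ is dense in $[0,C_{m-1}(q)]$.
\end{itemize}
Then:
\begin{itemize}
\item[(i)] Suppose (a) holds, and either $u$ has a density and (b) holds, or (b$'$) holds. Then $F$ and all thresholds are identified. So are $g_d(x)$ and $\sigma_d(x)$ at every $x\in\X$ where two of the $p_{dj}(x)$ lie in $(0,1)$.
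\item[(ii)] If $u$ has a density, then
\[
\sup_{\tilde\mu}\ \sup_{B}\,|\tilde\mu(B)-\mu(B)|=1-\mu(K),
\]
where $\tilde\mu$ ranges over the copula measures of observationally equivalent structures and $B$ over Borel sets.
\item[(iii)] Suppose $u$ has a density, and $\A_d=\X$ and $\Gamma_d$ is tame for every $d\in H$. Then $F$ is identified if and only if (a) and (b) hold.
\end{itemize}
\end{theorem}

To recover KM's Theorem 4, take $H=\emptyset$. Condition (a) is then vacuous, and their theorem also starts from identified indices, thresholds and marginals. Their proof lets the first marginal probability range over $(0,1)$. For $m\ge2$, it uses an exclusive covariate to move the joint probability of the first $m$ responses from zero to that of the first $m-1$. This gives (b$'$).

When every $E_d=\R$, part (i) identifies the whole conditional c.d.f.\ of $\varepsilon$, namely $F(e_1/\sigma_1(x),\dots,e_D/\sigma_D(x))$, at every $x$. Whether $\varepsilon$ is independent of $x$ can then be learned from the data. Here is a version of the result with primitive conditions only.

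\begin{corollary}\label{cor}
Suppose Assumption \ref{as:model} holds with $H=\{1,\dots,D\}$ and $\A_d=\X=\R^k$ for all $d$. Suppose $\beta_1,\dots,\beta_D$ are linearly independent and, for every $d$, $M_d\ge3$, $E_d$ is unbounded and $\sigma_d(x)=o(\|x\|)$ as $\|x\|\to\infty$. Then the index parameters, the thresholds and $F$ are identified.
\end{corollary}

\subsection{Examples}

Four data-generating processes (DGPs) show what each condition contributes. In all of them $D=2$, $H=\{1,2\}$, and indices are known to be linear. Both responses have thresholds $-1$ and $1$. The vector $u$ is nondegenerate bivariate normal with unit variances, which the researcher does not know.

In \textit{DGP 1} there is one covariate $z$, uniform on $[-R,R]$ with $R>3$. Let $g_1=g_2=z$ and $\sigma_1=\sigma_2=1$. All classes are finite, so the marginals are not identified. On the observed range, however, the ratio of a competing quantile function to the true one varies by a factor of at most $(R-1)/(R-3)$.\footnote{As a function of the true quantile $t$, this ratio $h(t)$ is continuous with period 2 on $[-R-1,R+1]$, and $th(t)$ increases. Its maximum is attained at some $t\in[R-3,R-1]$ and its minimum at some $t'\in[t,t+2]$. Hence $h(t)/h(t')\le t'/t$.}

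\textit{DGP 2} gives $z$ full support. Theorems \ref{th:marg} and \ref{th:prim}(ii) identify both marginals, and hence both scales. But $K$ is a union of three curves, so $\mu(K)=0$ and $F$ is not identified.

\textit{DGP 3} has covariates $(z,w)$ with support $\R^2$. It keeps $g_1=g_2=z$ and $\sigma_1=1$, and sets $\sigma_2=e^{w}$. The marginals are identified from the line $w=0$. Heteroskedasticity now supplies joint variation that the indices lack, and
\[
1-\mu(K)=P(u_1<-2,\,u_2>0)+P(u_1>2,\,u_2<0).
\]
With zero correlation, every law of $u$ compatible with the data is, after normalization, within total variation distance $0.023$ of the truth.

\textit{DGP 4} keeps these covariates and sets $g_1=z+w$ and $g_2=z+w/2$. The scales are any bounded, positive, continuous functions of $(z,w)$. Corollary \ref{cor} identifies $F$, although each covariate enters both indices and both scales.

\section{Elliptical specification}\label{sec:ell}

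So far covariates change the scales but not the copula. KM's parametric model has normal errors and constant correlations. Theorem \ref{th:marg} allows us to replace it with an elliptical model of unknown shape whose whole dispersion matrix depends on $x$.

\begin{assumption}\label{as:ell}
Assumption \ref{as:model} holds with $H=\{1,\dots,D\}$, except that independence of $u$ and $x$ is replaced as follows. Given $x$, $u$ is distributed as $\Sigma(x)^{1/2}\zeta$. Here $\Sigma(x)$ is an unknown correlation matrix, continuous in $x$, and $\zeta$ has an unknown, positive, spherically symmetric density that does not depend on $x$.
\end{assumption}

\begin{theorem}\label{th:ell}
Suppose Assumption \ref{as:ell} holds and $M_d\ge3$ for all $d$. Suppose Assumption \ref{as:cross} and the matching condition hold in one dimension. Then the law of $\zeta$, all thresholds, and the functions $g_d$, $\sigma_d$ and $\Sigma$ on $\X$ are identified.
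\end{theorem}

No condition on $K$ is needed, and the other $D-1$ indices may be arbitrary continuous functions. The last step of the proof uses the classical monotonicity of orthant probabilities in the correlation (Plackett, 1954; Das Gupta et al., 1972).

\section{Conclusion}\label{sec:concl}

The joint distribution of unobservables in a lattice model can be identified when every covariate may affect every scale and the indices are linear only along a segment. The matching condition governs the marginals, and the mass of $K$ governs the copula. We have proved necessity only for linear indices, tame designs and errors with a density. We have not studied estimation. Theorem \ref{th:prim}(ii) relies on tail behavior, so attainable rates in that case may be slow.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\leavevmode\par

Bond, T. N. and K. Lang (2019). The sad truth about happiness scales. \emph{Journal of Political Economy} 127, 1629--1640.

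Chen, S. and S. Khan (2003). Rates of convergence for estimating regression coefficients in heteroskedastic discrete response models. \emph{Journal of Econometrics} 117, 245--278.

Das Gupta, S., M. L. Eaton, I. Olkin, M. Perlman, L. J. Savage and M. Sobel (1972). Inequalities on the probability content of convex regions for elliptically contoured distributions. \emph{Proceedings of the Sixth Berkeley Symposium} 2, 241--265.

Fine, N. J. and H. S. Wilf (1965). Uniqueness theorems for periodic functions. \emph{Proceedings of the American Mathematical Society} 16, 109--114.

Khan, S. (2013). Distribution free estimation of heteroskedastic binary response models using Probit/Logit criterion functions. \emph{Journal of Econometrics} 172, 168--182.

Komarova, T. and W. Matcham (2025). Multivariate ordered discrete response models with lattice structures. arXiv:2511.03418.

Komarova, T. and W. Matcham (2026). The anatomy of dependence in multivariate ordered choice. arXiv:2205.05779, version of October 2026.

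Kuczma, M. (1968). \emph{Functional Equations in a Single Variable}. PWN.

Lee, M.-J. (1992). Median regression for ordered discrete response. \emph{Journal of Econometrics} 51, 59--77.

Levine, M. V. (1970). Transformations that render curves parallel. \emph{Journal of Mathematical Psychology} 7, 410--443.

Levine, M. V. (1972). Transforming curves into curves with the same shape. \emph{Journal of Mathematical Psychology} 9, 1--16.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. \emph{Journal of Econometrics} 97, 145--177.

Lindenstrauss, J. (1966). A short proof of Liapounoff's convexity theorem. \emph{Journal of Mathematics and Mechanics} 15, 971--972.

Manski, C. F. (1985). Semiparametric analysis of discrete response: Asymptotic properties of the maximum score estimator. \emph{Journal of Econometrics} 27, 313--333.

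Matzkin, R. L. (1992). Nonparametric and distribution-free estimation of the binary threshold crossing and the binary choice models. \emph{Econometrica} 60, 239--270.

McKelvey, R. D. and W. Zavoina (1975). A statistical model for the analysis of ordinal level dependent variables. \emph{Journal of Mathematical Sociology} 4, 103--120.

Natanson, I. P. (1955). \emph{Theory of Functions of a Real Variable}, Vol.\ I. Ungar.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.

Ridder, G. (1990). The non-parametric identification of generalized accelerated failure-time models. \emph{Review of Economic Studies} 57, 167--181.

Rudin, W. (1987). \emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill.

Tankov, P. (2011). Improved Fr\'echet bounds and model-free pricing of multi-asset options. \emph{Journal of Applied Probability} 48, 389--403.

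van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the American Mathematical Society} 9, 1051--1094.\par
\endgroup

\section*{Appendix}

Tildes denote an observationally equivalent structure. We write $|B|$ for the Lebesgue measure of $B$ and call $B$ \emph{null} if $|B|=0$. We use two classical facts about a continuous function $f$ of bounded variation on a compact interval (Natanson, 1955, Chapters VIII and IX).
\begin{itemize}
\item[(F1)] The set $f^{-1}(y)$ is finite for almost every $y$ (Banach).
\item[(F2)] $f$ is absolutely continuous if and only if it maps null sets to null sets (Banach--Zaretsky).
\end{itemize}

In the first three proofs we fix $d\in H$ and omit it, except in $F_d$ and $Q_d$. The map $F_d:E\to(0,1)$ is an increasing homeomorphism with inverse $Q_d$. It maps null sets to null sets by (F2). So does $Q_d$: if $N$ is null, then $P(u_d\in Q_d(N))=0$, and the density is positive almost everywhere on $E$. We may therefore use $Q_d$ to regard links and classes as defined on $E\setminus\{0\}$, without changing the meaning of ``almost every.''

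\medskip
\noindent\textbf{Proof of Theorem \ref{th:index}.}
Put $r_j=\alpha_j-g$. Both $r_j(x)$ and $\tilde r_j(x)$ have the sign of $p_j(x)-1/2$. On $S$ they are affine and change sign at the same point, so $\tilde r_j=c_jr_j$ on $S$ for some $c_j>0$. The slopes of $r_j$ and $\tilde r_j$ do not depend on $j$, so $c_j=c$ for all $j$. Hence $\tilde\alpha_j-c\alpha_j=\tilde g(x)-cg(x)$ for all $j$ and $x\in S$. Both sides must equal a constant $m$.

On $\A$, the function $\tilde g-cg-m$ is the restriction of an affine function. It vanishes on $S$. It also vanishes wherever $p_j(x)=1/2$, because there $g(x)=\alpha_j$ and $\tilde g(x)=\tilde\alpha_j$. By Assumption \ref{as:cross}(i) it vanishes on $\A$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:marg}.}
(i) By Theorem \ref{th:index} we may normalize so that $\tilde r_j=r_j$ on $\A$. Define
\[
\phi=\tilde Q_d\circ F_d\ \text{ on }E,\qquad \ell(t)=\log\frac{\phi(t)}{t}\ \text{ on }E\setminus\{0\}.
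\]
The function $\phi$ is continuous and strictly increasing with $\phi(0)=0$, so $\ell$ is well defined and continuous. If $x\in\A$ and $t_j(x)\in E\setminus\{0\}$, then (\ref{eq:marg}) gives $\phi(t_j(x))=r_j(x)/\tilde\sigma(x)$. Thus
\begin{equation}\label{eq:inv}
\ell(t_j(x))=\log\sigma(x)-\log\tilde\sigma(x).
\end{equation}
The right-hand side does not depend on $j$, so $\ell$ is constant on each class. An infinite class accumulates at zero, is unbounded, or accumulates at a finite nonzero point. We treat these cases in turn.

\emph{Step 1: classes accumulating at zero.} Let $x^0\in S$ be the point where $r_1$ changes sign. The image under $t_1$ of any subsegment around $x^0$ contains a neighborhood of $0$. By (\ref{eq:inv}) and continuity of the scales, $\ell(t)\to\log\sigma(x^0)-\log\tilde\sigma(x^0)$ as $t\to0$. Define $\ell(0)$ to be this limit. Then $\ell$ is continuous on $E$ and equals $\ell(0)$ on every class accumulating at zero.

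\emph{Step 2: unbounded classes.} Let $Z$ be a class that is unbounded above, with $\ell=y$ on $Z$. Fix $z_0\in Z$ and let $R>\max\{z_0,0\}$. A finite chain joins $z_0$ to a point above $R$, and one of its links crosses $R$. So there are $x_R\in\A$ and $j<j'$, depending on $R$, with
\[
a_R:=t_j(x_R)\le R<b_R:=t_{j'}(x_R),\qquad a_R,b_R\in Z.
\]
We claim that $r_{j'}(x_R)\to\infty$ as $R\to\infty$. These numbers are positive, so otherwise $g(x_R)$ would be bounded along a sequence $R\to\infty$. By Assumption \ref{as:cross}(ii), $b_R$ would then be bounded along that sequence, contradicting $b_R>R$. Therefore
\[
\frac{a_R}{b_R}=1-\frac{\alpha_{j'}-\alpha_j}{r_{j'}(x_R)}\longrightarrow1,
\]
and both $a_R/R$ and $b_R/R$ tend to one. Monotonicity of $\phi$ gives $e^ya_R\le\phi(R)\le e^yb_R$. Hence $y=\lim_{R\to\infty}\ell(R)$, so all classes unbounded above share one value of $\ell$. By symmetry, so do all classes unbounded below.

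\emph{Step 3: classes with a finite nonzero accumulation point.} For an integer $n\ge1$, let $J_n=\{t\in E:1/n\le t\le n,\ \phi(t)\le n\}$. This is an interval on which $\log\phi(t)$ and $\log t$ are bounded, continuous and increasing. Their difference $\ell$ therefore extends to a continuous function of bounded variation on the closure of $J_n$. By (F1), the values that $\ell$ takes infinitely often on $J_n$ form a null set.

On a class with $\ell=y$ we have $\phi(t)=e^yt$. If the class has a finite positive accumulation point, it thus has infinitely many members in some $J_n$. So $y$ lies in a countable union of null sets that does not depend on the class. Negative accumulation points are treated in the same way.

\emph{Step 4: conclusion.} By Steps 1--3, the values of $\ell$ on infinite classes form a null set. The remaining points of $Q_d(I)$ form a null set by hypothesis. The function $\phi$ is continuous, increasing and maps null sets to null sets, so it is locally absolutely continuous by (F2). Then $\ell$ is locally absolutely continuous on $E\setminus\{0\}$ and also maps null sets to null sets. Hence $\ell(Q_d(I))$ is null. It is also an interval, so it is a single point $y$. Thus $\tilde Q_d=e^yQ_d$ on $I$.

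\smallskip
(ii) We first construct a Lipschitz function $\chi\ge0$ on $\R$ that is not identically zero, has compact support in $E\setminus\{0\}$, and satisfies
\begin{equation}\label{eq:chi}
\chi(z)=\chi(z')\qquad\text{for all }(z,z')\in\Gamma .
\end{equation}

\emph{Step 1: finite classes with a common pattern.} Write $\Gamma$ as a finite union of pieces of the permitted kinds, and let $T_1,\dots,T_s$ be the diffeomorphisms that appear. Each piece projects on the first axis to a point or an open interval. Let $W$ be the finite set consisting of $0$, these points, and the finite endpoints of these intervals.

Let $B$ be the set of points whose class is finite and misses $W$. Only finitely many classes meet $W$, so $B$ is not null. Let $z\in B$. Every piece whose projection contains $z$ is the graph of some $T_l$. Indeed, a point or a vertical segment would put $z$ in $W$, while an open set or a horizontal segment would make its class infinite.

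The class of any $t\in B$ can therefore be listed without repetition as $w_1(t),\dots,w_n(t)$. Here $w_1$ is the identity and each other $w_i$ is a finite composition of the $T_l$. Record the pairs $(i,l)$ for which $w_i(t)$ is in the domain of $T_l$, and for each such pair the index $i'$ with
\begin{equation}\label{eq:table}
T_l(w_i(t))=w_{i'}(t).
\end{equation}
There are countably many possible lists of compositions and records. So one list and one record are shared by all points of a non-null set $B_0\subseteq B$.

\emph{Step 2: construction of $\chi$.} Choose $t_0\in B_0$ such that every neighborhood of $t_0$ meets $B_0$ in a non-null set. Choose an open interval $U_0\ni t_0$ on which all $w_i$ are defined and whose images $w_i(U_0)$ are disjoint subsets of $E\setminus W$. Each image is then either contained in or disjoint from the projection of any given piece. Take $b<b'$ in $B_0\cap U_0$ such that $U=[b,b']$ meets $B_0$ in a non-null set. Let $B_1$ be the closure of $B_0\cap U$ and put
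\[
\chi_0(t)=\min\big\{|B_1\cap[b,t]|,\ |B_1\cap[t,b']|\big\},\qquad t\in U.
\]
This function is Lipschitz, vanishes at $b$ and $b'$, and is not identically zero. Set $\chi=\chi_0\circ w_i^{-1}$ on $w_i(U)$ for each $i$, and $\chi=0$ elsewhere. Each $w_i^{-1}$ is $C^1$ on a compact interval, so $\chi$ is Lipschitz.

To check (\ref{eq:chi}), let $(z,z')\in\Gamma$ with $z=w_i(t)$ and $t\in U$. The projection of a piece containing $(z,z')$ also contains $w_i(t_0)\in B$. So the piece is the graph of some $T_l$, and (\ref{eq:table}) holds on $B_0$ for some $i'$. The continuous injective maps $T_l\circ w_i$ and $w_{i'}$ agree at $b$ and $b'$, so they map $U$ onto the same interval. Hence $V=w_{i'}^{-1}\circ T_l\circ w_i$ is an increasing homeomorphism of $U$ that fixes every point of $B_1$. It follows that $B_1\cap[b,V(t)]=B_1\cap[b,t]$, and so $\chi_0(V(t))=\chi_0(t)$. Since $z'=w_{i'}(V(t))$, we obtain $\chi(z')=\chi(z)$. The case $z'\in\bigcup_iw_i(U)$ follows from the symmetry of $\Gamma$. In the remaining case both sides of (\ref{eq:chi}) are zero.

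\emph{Step 3: an equivalent structure.} For small $\theta>0$, the map $\phi(t)=t(1+\theta\chi(t))$ is an increasing bi-Lipschitz bijection of $\R$. It maps $E$ onto $E$ and is the identity near $0$. Replace $u_d$ and $\sigma$ by
\[
\tilde u_d=\phi(u_d),\qquad \tilde\sigma(x)=\frac{\sigma(x)}{1+\theta\max_j\chi(t_j(x))},
\]
and leave everything else unchanged. Assumption \ref{as:model} still holds and the copula is the same.

If $t_j(x)\in E\setminus\{0\}$, the maximum equals $\chi(t_j(x))$. This is because every other $t_{j'}(x)$ is either linked to $t_j(x)$ or a zero of $\chi$. Thus $\tilde t_j(x)=\phi(t_j(x))$, which also holds when $t_j(x)=0$. If $t_j(x)\notin E$, then $\tilde t_j(x)$ has the same sign and at least the same absolute value, so it lies outside $E$ on the same side. In every case $\tilde p_j(x)=p_j(x)$. By (\ref{eq:cop}), all joint choice probabilities are unchanged. Since $\phi$ is not linear on $E$, $\tilde F_d$ is not a rescaling of $F_d$. $\blacksquare$

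\medskip
\noindent\textbf{Proof of Theorem \ref{th:prim}.}
(i) With one threshold there are no links.

(ii) Reversing the order of the categories if necessary, assume that $E$ is unbounded above. By hypothesis each $t\in E$ equals some $t_j(x)$ with $x\in S$. So $t_{M-1}(x_n)\to\infty$ along a sequence in $S$. As in Step 2 of the proof of Theorem \ref{th:marg}(i), this implies $r_{M-1}(x_n)\to\infty$ and $t_1(x_n)/t_{M-1}(x_n)\to1$. Hence $t_1$ is unbounded above on $S$. Since $t_1\le t_j$, it also takes a value at or below any given $t\in E$. By continuity, $t_1(S)\supseteq E$.

Given $t\in E\setminus\{0\}$, choose $x\in S$ with $t_1(x)=t$. Then $t_2(x)>t$ lies in $E$, and it is linked to $t$ unless $t_2(x)=0$. The latter happens at only one point of $S$. So at most one $t$ is not linked to a larger point. A finite class has a largest element, so at most one class is finite.

(iii) The map $(g,\sigma)\mapsto((\alpha_j-g)/\sigma,(\alpha_{j'}-g)/\sigma)$ is a homeomorphism from $\R\times(0,\infty)$ onto an open half-plane. So the values of $(t_j,t_{j'})$ on $\A$ include a neighborhood of $(t_j(x),t_{j'}(x))\in E^2$. If $p\ne1/2$, then $Q_d(p)=t_j(x)$ is linked to a continuum of points.

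(iv) Let $a=\alpha_2-\alpha_1$. If $M=3$, the class of $t$ lies in the finite set $(t+a\mathbb Z)\cap E$. If $M=4$, let $b=\alpha_3-\alpha_2$. Two points of $E\setminus\{0\}$ are linked exactly when their distance is $a$, $b$ or $a+b$. If $a/b$ is rational, each class is a bounded subset of an arithmetic progression and is finite.

Let $a/b$ be irrational. On an interval $[c,c+a+b)$, define $T(t)=t+a$ for $t<c+b$ and $T(t)=t-b$ otherwise. This is an irrational rotation, so all its forward and backward orbits are dense.

If $a+b\le L$, then $E$ is covered by finitely many such intervals whose interiors lie in $E$. In each, all but countably many points have an orbit that avoids $c$ and $0$. Such an orbit lies in one class, so the matching condition holds.

If $a+b>L$, choose $c$ with $E=(c,c+L)$. Every link is then a step of $T$ or $T^{-1}$. Every orbit enters $(c+L,c+a+b)$ in both directions, so every class is finite. $\blacksquare$

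\medskip
\noindent\textbf{Proof of Theorem \ref{th:joint}.}
Under (a), Theorems \ref{th:index} and \ref{th:marg} identify the thresholds and $F_d$ for $d\in H$. If $p_{dj}(x),p_{dj'}(x)\in(0,1)$ with $j<j'$, then (\ref{eq:marg}) gives
\begin{equation}\label{eq:solve}
\sigma_d(x)=\frac{\alpha^{(d)}_{j'}-\alpha^{(d)}_j}{Q_d(p_{dj'}(x))-Q_d(p_{dj}(x))},\qquad
g_d(x)=\alpha^{(d)}_j-\sigma_d(x)Q_d(p_{dj}(x)).
\end{equation}

It remains to study the copula. Call a copula $\tilde C$, with measure $\tilde\mu$, \emph{compatible} if it agrees with $C$ at all the points that appear in (\ref{eq:cop}). Every observationally equivalent structure has a compatible copula. Conversely, replacing $C$ by a compatible copula gives an observationally equivalent structure. By continuity, a compatible copula satisfies $\tilde C_m=C_m$ on $K$ for every $m$.

For a bounded Borel set $Z$ and $h>0$, let $Z_h$ be the set of $v$ such that $v+he\in Z$ for all $e\in\{0,1\}^D$. Translation is continuous in $L^1$, so $|Z\setminus Z_h|\to0$ as $h\to0$. In Steps 1 and 2 we assume that $u$ has a density, so that $\mu$ has a density $f$.

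\emph{Step 1: the upper bound in (ii).} Let $\tilde\mu$ be compatible and let $\tilde f$ be the density of its absolutely continuous part. The mass of a cube is determined by the values of the c.d.f.\ at its corners. Hence $\mu$ and $\tilde\mu$ agree on the cube $v+(0,h]^D$ whenever $v\in K_h$.

Choose $h_n\to0$ with $\sum_n|K\setminus K_{h_n}|<\infty$. By the Borel--Cantelli lemma, almost every $v\in K$ lies in $K_{h_n}$ for all large $n$. By Lebesgue's differentiation theorem (Rudin, 1987, Theorem 7.14), the two masses of $v+(0,h_n]^D$, divided by $h_n^D$, converge almost everywhere to $f(v)$ and $\tilde f(v)$. So $\tilde f=f$ almost everywhere on $K$. For every Borel set $B$ this gives $\tilde\mu(B)\ge\mu(B\cap K)$, and so $\mu(B)-\tilde\mu(B)\le1-\mu(K)$. Taking complements gives the bound in absolute value.

\emph{Step 2: the lower bound in (ii).} Let $O=(0,1)^D\setminus K$, so that $\mu(O)=1-\mu(K)$. Fix $N>1$. Let $\mathcal G$ be the set of $\gamma\in L^\infty(\mu)$ such that $0\le\gamma\le N$, $\gamma=1$ on $K$, and $\gamma f$ is the density of a compatible copula. The last requirement is a family of equalities $\int_{[0,q]}\gamma\,d\mu=C(q)$ at points $q\notin O$. Thus $\mathcal G$ is convex and weak$^*$ compact, and it contains $1$. By the Krein--Milman theorem it has an extreme point $\gamma$.

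Suppose that $0<\gamma<N$ on a subset of $O$ of positive $\mu$-measure. Then there are an open box $B\subseteq O$ and $\eta>0$ such that $Z=\{v\in B:\eta\le\gamma f\le Nf-\eta\}$ is not null. Choose $h$ with $|Z_h|>0$, and a non-null Borel set $Z'\subseteq Z_h$ of diameter less than $h$. Put
\[
\xi=\eta\sum_{e\in\{0,1\}^D}(-1)^{e_1+\dots+e_D}\,\mathbf 1_{Z'+he}.
\]
The translates are disjoint subsets of $Z$, so $|\xi|\le\eta\mathbf 1_Z$ and $\xi\neq0$. Also, $\xi$ integrates to zero along every line parallel to a coordinate axis.

If $q\notin B$, some coordinate of $q$ lies below or above the corresponding side of $B$. In the first case $[0,q]$ misses $B$. In the second we integrate along that coordinate first. Either way $\int_{[0,q]}\xi=0$. Hence $\gamma\pm\xi/f\in\mathcal G$, where $\xi/f=0$ off $Z$. This contradicts extremality.

So $\gamma\in\{0,N\}$ $\mu$-almost everywhere on $O$. Since $\int_O\gamma\,d\mu=\mu(O)$, the set $\{\gamma=0\}$ has $\mu$-measure $(1-1/N)\mu(O)$. Its measure under the compatible density $\gamma f$ is zero. Letting $N\to\infty$ completes the proof of (ii).

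\emph{Step 3: uniqueness under (b$'$).} Let $\tilde\mu$ be compatible, and write $\Omega_m(q)=\{v\in[0,1]^D:v_d\le q_d\text{ for }d\le m\}$. We prove by induction on $m$ that, for every $q\in[0,1]^D$ and $\eta>0$, there is $q'\in K'$ such that $0<C_m(q')<1$ and $\Omega_m(q)\triangle\Omega_m(q')$ has measure less than $\eta$ under both $\mu$ and $\tilde\mu$.

Let $q''\in K'$ be the point given by the claim for $m-1$ and $\eta/2$, or any point of $K'$ if $m=1$. Put $c=C_{m-1}(q'')>0$. Define $G(r)=\mu(\Omega_{m-1}(q'')\cap\{v_m\le r\})$, and define $\tilde G$ in the same way from $\tilde\mu$. Both functions are nondecreasing with values in $[0,c]$. By (b$'$) they agree on a set where their values are dense in $[0,c]$. They are therefore equal. Indeed, if $G(r)\neq\tilde G(r)$, a common value strictly between the two could be taken neither to the left nor to the right of $r$.

Now choose $q'\in K'$ that shares its first $m-1$ coordinates with $q''$ and satisfies $0<G(q'_m)<c$ and $|G(q'_m)-G(q_m)|<\eta/2$. The sets that define $G$ are nested, so $q'$ has the required property.

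Taking $m=D$ and using $C(q')=\tilde C(q')$ gives $|C(q)-\tilde C(q)|<2\eta$. Hence $\tilde C=C$.

\emph{Step 4: conclusion.} Part (i) follows from the first paragraph and Step 1 or Step 3, since the marginals and the copula determine $F$. In part (iii), sufficiency is part (i). If (a) fails, Theorem \ref{th:marg}(ii) gives an equivalent structure with a different marginal. If (b) fails, Step 2 gives one with a different copula, and copulas are unaffected by changes of units. $\blacksquare$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor}.}
Let $S_d$ be a line on which $x\beta_d$ is not constant, and pass to the larger model with $\A_d=S_d$. At the two ends of this line each $t_{dj}$ tends to $+\infty$ and $-\infty$. So Assumption \ref{as:cross} holds, and Theorem \ref{th:prim}(ii) gives (a).

Let $v\mapsto x(v)$ be an affine right inverse of $x\mapsto(g_1(x),\dots,g_D(x))$, and fix $t\in\R^D$. The map $v\mapsto\big(\alpha^{(d)}_1-t_d\,\sigma_d(x(v))\big)_{d=1}^D$ is continuous and $o(\|v\|)$, so it sends a large closed ball into itself. By Brouwer's theorem it has a fixed point $v$, at which $t_{d1}(x(v))=t_d$ for all $d$. Hence $K=[0,1]^D$, and (b$'$) holds with $K'=K$. Theorem \ref{th:joint}(i) identifies $F$ and the thresholds. The hyperplane $\{g_d=\alpha^{(d)}_1\}=\{p_{d1}=1/2\}$ is observed. Together with the values of $g_d$ on $S_d$, it determines the affine function $g_d$. $\blacksquare$

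\medskip
\noindent\textbf{Proof of Theorem \ref{th:ell}.}
Given $x$, every $u_d$ has the law of $\zeta_1$, so (\ref{eq:marg}) holds with a common c.d.f. The proofs of Theorems \ref{th:index} and \ref{th:marg}(i) use independence only through (\ref{eq:marg}). They therefore identify the law of $\zeta_1$, which determines the spherical law of $\zeta$. All $p_{dj}(x)$ lie in $(0,1)$, so all $t_{dj}(x)$ are known. Normalize $\alpha^{(d)}_1=0$ and $\alpha^{(d)}_2=1$. Then (\ref{eq:solve}) gives $g_d$ and $\sigma_d$, and $\alpha^{(d)}_j=g_d(x)+\sigma_d(x)t_{dj}(x)$ gives the other thresholds.

Fix $x$ and $d\ne d'$, and write $\Sigma_{dd'}(x)=\cos\omega$ with $\omega\in[0,\pi]$. The pair $(u_d,u_{d'})$ is distributed as $(\varrho\cos\Theta,\varrho\cos(\Theta-\omega))$. Here $\varrho=\|(\zeta_1,\zeta_2)\|$ has a known law with unbounded support, and $\Theta$ is an independent uniform angle. Given $\varrho$, the events $\{u_d\le t_{d1}(x)\}$ and $\{u_{d'}\le t_{d'1}(x)\}$ are arcs whose centers are $\omega$ apart. Their half-lengths $a,b\in[0,\pi]$ do not depend on $\omega$, and their overlap has length
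\[
\max\big\{0,\ 2(a+b-\pi),\ \min\{2a,\,2b,\,a+b-\omega\}\big\}.
\]
This is nonincreasing in $\omega$. As $\varrho\to\infty$, $a$ and $b$ tend to $\pi/2$ and the overlap tends to $\pi-\omega$. So for $\omega<\omega'$, the overlap is strictly larger at $\omega$ for all large $\varrho$, an event of positive probability. The observed probability $P(Y^{c_d}\le y^{(d)}_1,\,Y^{c_{d'}}\le y^{(d')}_1\mid x)$ is thus a known, strictly decreasing function of $\omega$. This identifies $\Sigma_{dd'}(x)$. $\blacksquare$

\end{document}
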